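# Linear convergence to the nearest solution of pseudo-monotone variational inequalities with an error bound and a finite-dimensional solution set

Claude

*Autonomous unpublished manuscript*

**Abstract** We combine the inertial hybrid algorithm of Liu and Qin with an auxiliary search, for variational inequalities with a Lipschitz continuous pseudo-monotone mapping in a Hilbert space. An iteration uses four evaluations of the mapping and two projections onto the feasible set. If a solution exists, the iterates converge strongly to the solution nearest to the starting point. Suppose also that an error bound with constant $\kappa$ holds near that solution, and that the solution set has finite dimension $m$ modulo its lineality space. Then the error after $n$ iterations is $O(\exp(-n/(800(m+1)\kappa^2)))$. The algorithm is given neither $m$ nor $\kappa$, and the solution set need not be polyhedral. A worst-case lower bound for deterministic methods shows that the order $1/m$ in the exponent is optimal. Only evaluations and projections onto the feasible set are counted. The auxiliary geometric computations are assumed exact and can be expensive.

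**Keywords** Linear convergence, variational inequality problem, nearest solution, error bound, pseudo-monotone mapping.

**MSC(2010)** 49J40, 65K10, 90C33, 47J20.

## 1. Introduction

Let $H$ be a real Hilbert space with open unit ball $B$, let $C\subseteq H$ be nonempty, closed and convex, and let $F:H\to H$. The variational inequality problem asks for $y\in C$ with
$$\langle Fy,x-y\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
We write $S=VI(C,F)$ for its solution set. The mapping $F$ is called

(i) $L$-Lipschitz continuous if $\|Fx-Fy\|\le L\|x-y\|$ for all $x,y\in H$, where $L>0$;

(ii) pseudo-monotone on $C$ if $\langle Fy,x-y\rangle\ge0$ implies $\langle Fx,x-y\rangle\ge0$ for all $x,y\in C$.

Under (i) and (ii), $S$ is closed and convex by Minty's lemma [3]. The metric projection $P_C$ satisfies $\langle x-P_Cx,w-P_Cx\rangle\le0$ for $w\in C$. Hence $S$ is the zero set of the continuous residual
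$$\delta(x)=\tfrac12\big\|x-P_C\big(x-\tfrac1{2L}Fx\big)\big\|.$$

Strong convergence can be enforced by Haugazeau's hybrid construction [2, 8], which Nadezhkina and Takahashi [11] applied to the extragradient method. Liu and Qin [9] studied the inertial scheme
$$\begin{cases}
y_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad z_n=P_C(x_n-\beta_nFy_n),\\
C_n=\{w:\langle x_n-z_n-\beta_nFy_n+\beta_nFz_n,\,z_n-w\rangle\ge0\},\\
Q_n=\{w:\langle x_n-x_0,\,w-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0.
\end{cases}\tag{1.2}$$
Their main theorem gives strong convergence to $x^*=P_Sx_0$, without a rate, when $F$ is pseudo-monotone, Lipschitz continuous and sequentially weakly continuous.

Rates are usually derived from an error bound $\operatorname{dist}(x,S)\le\kappa\delta(x)$, and the known results are of two kinds.

Extragradient-type methods converge linearly under such a bound [17, 19]; see [10, 20] for recent related results. Their limit is some solution, which in general is not $x^*$.

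Methods that select $x^*$ have sublinear guarantees. Under an error bound, Pang [13] obtains the order $1/n$ in objective value for a generalization of Haugazeau's method. Díaz Millán [4] obtains the best-iterate order $n^{-1/4}$ in norm for a hybrid method for set-valued strongly monotone problems.

Linear convergence to $x^*$ is available in special situations. These include affine solution sets, weakly sharp monotone problems [15], and finite-dimensional spaces, where cutting-plane methods apply with an exponent that depends on $\dim H$ [12]. This raises the question of whether the nearest solution can be found at a linear rate in a Hilbert space under an ordinary error bound.

We show that the answer is governed by the dimension of the solution set. Let
$$E=\{e\in H:S+\mathbb Re\subseteq S\},\qquad m=\dim(S\cap E^\perp).$$
Thus $m\le\dim S$. The number $m$ is also finite if $S$ is the intersection of a closed affine subspace with finitely many half-spaces. If $m<\infty$ and the error bound holds near $x^*$, then Theorem 2.1 gives, for some $n_0$,
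$$\|x_n-x^*\|\le\|x_0-x^*\|\exp\Big(-\frac{n-n_0}{800(m+1)\kappa^2}\Big).$$
Without these two assumptions the algorithm still converges strongly to $x^*$. Theorem 3.1 shows that no deterministic method has a better worst-case order in $m$. To our knowledge, these two rate estimates are new.

Several ingredients are classical. The basic step is a variant of that of Solodov and Tseng [17]. Retaining old half-spaces is the device of [18], and it is known to remove demiclosedness assumptions such as weak continuity [1]. We also use the centre-of-gravity method; see [12]. The alternative "either a new direction or a valid inequality" resembles the computation of affine hulls by Edmonds, Lovász and Pulleyblank [5], who have an optimization oracle for the set. Here only $F$ and $P_C$ are available.

We need the following lemmas.

**Lemma 1.1** (Grünbaum [6]; Brunn, see [16]). *Let $k\ge1$.*

(i) *If $K\subset\mathbb R^k$ is bounded and convex with positive volume, then every convex subset of $K$ that misses the centroid of $K$ has volume at most $(1-1/\mathrm e)\operatorname{vol}_kK$.*

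(ii) *If $G\subset H$ is bounded and convex and $M$ is a $k$-dimensional subspace, then $w\mapsto\operatorname{vol}_k(G\cap(w+M))^{1/k}$ is concave on $G+M$.*

For $x\in H$ put $z=P_C(x-\frac1{2L}Fx)$ and $q=x-z-\frac1{2L}(Fx-Fz)$. Let $u(x)=q/\|q\|$, or $u(x)=0$ if $q=0$, and define
$$\Pi(x)=\{w:\langle u(x),x-w\rangle\ge\delta(x)\},\qquad Tx=x-\delta(x)u(x).$$
We call this computation a *probe* at $x$. It costs two evaluations of $F$ and one projection onto $C$. For $\eta>0$, let $R(x,\eta)$ be the first of the points $x,Tx,T^2x,\dots$ at which $\delta\le\eta$.

**Lemma 1.2.** *Let $F$ be $L$-Lipschitz continuous and pseudo-monotone on $C$, and let $S\ne\emptyset$. Then $S\subseteq\Pi(x)$, and so $\delta(x)\le\operatorname{dist}(x,S)$. The point $R(x,\eta)$ exists, and*
$$\|T^ix-w\|\le\|x-w\|\quad(w\in S,\ i\ge0),\qquad\|R(x,\eta)-x\|\le2\operatorname{dist}(x,S).\tag{1.3}$$
*If $\operatorname{dist}(\cdot,S)\le\kappa\delta$ at the probed points and $\operatorname{dist}(x,S)\le\Lambda\eta$, where $\kappa,\Lambda\ge1$, then computing $R(x,\eta)$ takes at most $2+2\kappa^2\ln\Lambda$ probes.*

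*Proof.* For $w\in S$, the projection inequality and $\langle Fz,z-w\rangle\ge0$ give $\langle q,z-w\rangle\ge0$. Put $s=x-z$. Since $\|q-s\|\le\|s\|/2$, we have $q=0$ only if $s=0$, and
$$2\langle q,s\rangle\ge\|q\|^2+\tfrac34\|s\|^2\ge\|q\|\|s\|.$$
Hence $w\in\Pi(x)$, and therefore $\|Tx-w\|^2\le\|x-w\|^2-\delta(x)^2$. This gives $\delta(T^ix)\to0$ and the first part of (1.3). Taking $w=P_Sx$ gives the second part. Under the error bound, each application of $T$ multiplies $\operatorname{dist}^2(\cdot,S)$ by at most $1-\kappa^{-2}$, which yields the count. □

## 2. The algorithm and its convergence

Our standing assumptions are the following.

(a) $C$ is a nonempty closed convex subset of $H$.

(b) $F:H\to H$ is $L$-Lipschitz continuous and is pseudo-monotone on $C$.

(c) $S\neq\emptyset$.

For the rate we add:

(d) $m<\infty$, and there are $\kappa\ge1$ and $\sigma>0$ such that $\operatorname{dist}(x,S)\le\kappa\delta(x)$ whenever $\|x-x^*\|\le\sigma$.

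In this section we translate the problem so that $x_0=0$, and we exclude the trivial case $\delta(0)=0$. Put $d=\|x^*\|$ and $Q(p)=\{w:\langle p,w-p\rangle\ge0\}$. Then $Q_n=Q(x_n)$, and
$$\|w-p\|^2\le\|w\|^2-\|p\|^2,\quad\forall w\in Q(p).\tag{2.1}$$

The auxiliary search builds a polyhedron $W\supseteq S$ whose distance from the origin is meant to be close to $d$. It keeps an approximate solution $c$, a subspace $M$ of directions of $S$ found so far, and a convex set $G$ of points not yet ruled out. In each round it either finds a new direction or reduces the volume bound for *all* sections of $G$ parallel to $M$.

**Algorithm 2.1.** (Search$(p,\varepsilon)$, where $S\subseteq Q(p)$ and $0<\varepsilon\le1/4$)

**Initialization:** Set $\gamma=\varepsilon\delta(0)$, $\tau=\gamma$, $t=1$, $M=\{0\}$ and $W=Q(p)$. Whenever a point $x$ is probed, also inside $R$, intersect $W$ with $\Pi(x)$. Set
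$$c=R(p,\varepsilon^6\tau),\qquad\rho=\|c\|+\gamma,\qquad G=\rho B\cap(Q(p)+\gamma B).$$
The numbers $\gamma$ and $\rho$ stay fixed. With $k=\dim M$, write $|A|=\operatorname{vol}_k(A)/(2\rho)^k$ for sets $A$ in a translate of $M$, where $\operatorname{vol}_0$ is counting measure. Write $V(w)=|G\cap(w+M)|$ for the current $G$ and $M$.

**Step 1:** If $G$ contains no translate of $\gamma B$, or at least $1/\varepsilon$ rounds have been completed, return $W$. Otherwise begin a new round.

**Step 2:** While the set $K=(G+2\gamma B)\cap(c+M)$ satisfies $|K|>\varepsilon t$, probe its centroid $g$ and intersect $G$ with
$$\begin{cases}\{w:\langle u(g),g-w\rangle>2\gamma\},&\text{if }\delta(g)\ge3\gamma,\\ \{w:\|w\|<\|g\|-2\gamma\},&\text{if }\delta(g)<3\gamma.\end{cases}$$

**Step 3:** Let $U=\{w:V(w)>\varepsilon t\}$. If $U=\emptyset$, replace $t$ by $\varepsilon t$ and go to Step 1. Otherwise compute
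$$v=\frac{P_{\overline U}c-c}{\|P_{\overline U}c-c\|},\qquad a=c+\tau v,\qquad b=R(a,\varepsilon^6\tau),\qquad h=\frac{b-c}\tau,$$
and intersect $W$ with $\{w:\|b-w\|\le\|a-w\|\}$.

**Step 4:** If $\|h\|\le\varepsilon^2$, intersect $G$ with $\{w:\langle v,w-c\rangle<2\gamma\}$ and replace $t$ by $\varepsilon t$. Otherwise perform an *enlargement*, in this order:
$$M\leftarrow M+\mathbb Rh,\qquad\tau\leftarrow\varepsilon^5\tau,\qquad c\leftarrow R\big(\tfrac12(b+c),\varepsilon^6\tau\big).$$
Go to Step 1.

The main algorithm runs these searches alongside (1.2).

**Algorithm 2.2.** (Inertial hybrid algorithm with auxiliary search)

**Initialization:** Choose $\alpha_n\ge0$ and $\beta_n>0$, and put $\varepsilon_j=2^{-2^j}$. Set $x_1=x_0$, $D_0=H$ and $n=j=1$. Compute $\delta(0)$ and start Search$(x_1,\varepsilon_1)$.

**Step 1:** Compute $y_n,z_n,C_n,Q_n$ as in (1.2).

**Step 2:** Let the current search make one probe and continue until it needs another probe or returns. If it has not returned, set $D_n=D_{n-1}$. If it returns $W$, set $D_n=D_{n-1}\cap W\cap Q_n$, increase $j$ by one, and start Search$(x_n,\varepsilon_j)$.

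**Step 3:** Set $x_{n+1}=P_{C_n\cap Q_n\cap D_n}x_0$, increase $n$ by one, and go to Step 1.

**Remark 2.1.** An iteration uses four evaluations of $F$ and two projections onto $C$. The other operations concern balls and finitely many known half-spaces, and involve neither $F$ nor $C$. We assume exact arithmetic and make no claim about the cost of these operations.

Expanding the inequality added to $W$ in Step 3 of the search shows that
$$\langle v-h,w-c\rangle\le\tau/2,\quad\forall w\in W.\tag{2.2}$$

**Lemma 2.1.** *Under (a)–(c), Search$(p,\varepsilon)$ has the following properties.*

(i) *It is well defined, makes finitely many probes, and returns $W$ with $S\subseteq W\subseteq Q(p)\cap\Pi(p)$. In Step 3, $v\perp M$.*

(ii) *At every visit to Step 1, $\sup_wV(w)\le t$. In each round, Step 2 makes at most $1+3k+3\ln(1/\varepsilon)$ probes.*

(iii) *All the points $b$ and $c$ lie in $E^\perp$.*

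(iv) *We always have $\|c\|\le3d$ and $\rho\le3d$. With $s=\|p-x^*\|$, the distance from $x^*$ to any probed point is at most*
$$\omega(p,\varepsilon):=s+3\gamma+2\sqrt{(s+\gamma)(d+\gamma)}\le5d.$$

*Proof.* (i) and (ii). The inclusions follow from Lemma 1.2, since the first probe is at $p$. Initially $V\le1=t$. Suppose that $V\le t$ when a round begins. Then $G$ contains some ball $w_0+\gamma B$, so convexity gives
$$G+2\gamma B\subseteq w_0+3(G-w_0).$$
Hence $|K|\le3^kt$. After either cut in Step 2, the new $K$ is a convex subset of the old one that misses $g$. Lemma 1.1(i) now gives the count in (ii). If $k=0$, one cut empties $K$.

Consider the end of Step 2. If $\|w-c\|<2\gamma$, translation by $c-w$ maps $G\cap(w+M)$ into $K$, so $V(w)\le\varepsilon t$. Thus $\operatorname{dist}(c,U)\ge2\gamma$. The set $U$ is convex, by Lemma 1.1(ii) if $k\ge1$ and because $U=G$ if $k=0$. Also $U+M=U$. Consequently, if $U\neq\emptyset$, then $v$ is well defined and
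$$v\perp M,\qquad\langle v,w-c\rangle\ge2\gamma\quad\forall w\in U.$$
The cut in Step 4 therefore removes every section with $V>\varepsilon t$. So $V\le t$ persists whenever $t$ is reduced.

If an enlargement increases $\dim M$, then $V\le t$ persists by Fubini's theorem, because $G$ has width at most $2\rho$ in the new direction. Finally, the number of rounds is bounded by Step 1, and each call of $R$ is finite.

(iii) A half-space containing $S$ has its normal in $E^\perp$. Hence $p$ and all the vectors $u(x)$ lie in $E^\perp$, and $R$ preserves $E^\perp$. Suppose that $c$, $M$ and all earlier vectors $v$ lie in $E^\perp$. Then $G$ and $U$ are invariant under the reflection $I-2P_E$, which fixes $c$. By uniqueness of the projection, $v\in E^\perp$. The claim follows by induction.

(iv) We have $s\le d$ by (2.1), and $\gamma\le d/4$ by Lemma 1.2. The distinct values of $\tau$ sum to at most $2\gamma$. By (1.3) and convexity of balls, all points probed inside $R$ lie within $s+2\gamma$ of $x^*$, and the initial $c$ lies within $s$ of $x^*$. In particular $\|c\|\le3d$ and $\rho\le d+s+\gamma\le3d$.

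A centroid $g\in G+2\gamma B$ lies within $3\gamma$ of some $g'\in Q(p)$ with $\|g'\|\le\rho+\gamma$. By (2.1),
$$\|g'-p\|^2\le(d+s+2\gamma)^2-(d-s)^2=4(s+\gamma)(d+\gamma).$$
Thus $\|g-x^*\|\le\omega(p,\varepsilon)$. □

Under (d), put
$$\bar\kappa=\max\{\kappa,\ d/\delta(0)\},\qquad\varepsilon_*=\frac1{100(m+1)\bar\kappa}.$$
The next two lemmas concern searches with
$$\varepsilon\le\varepsilon_*,\qquad\omega(p,\varepsilon)\le\sigma.\tag{2.3}$$
In such a search the error bound holds at every probed point.

**Lemma 2.2.** *Under (a)–(d) and (2.3), there are at most $m$ enlargements.*

*Proof.* Suppose that there are enlargements numbered $0,\dots,m$. Let $c_i,\tau_i,v_i,a_i,b_i,h_i$ be the quantities in Step 3 just before enlargement $i$. Put $o_i=(b_i+c_i)/2$. We have $\tau_i=\varepsilon^{5i}\gamma$, and we use this formula for all $i\ge0$.

Since $\kappa\varepsilon\le1$, the points $b_i$ and $c_i$ lie within $\tau_{i+1}$ of $S$. By convexity, so does $o_i$. Also $\operatorname{dist}(a_i,S)\le2\tau_i$. Hence (1.3) gives
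$$\|a_i-b_i\|\le4\tau_i,\qquad\|o_i-c_i\|\le\tfrac52\tau_i,\qquad\|c_{i+1}-o_i\|\le2\tau_{i+1}.$$
Summing, we obtain $\|c_j-o_i\|\le\frac92\sum_{l>i}\tau_l\le5\tau_{i+1}$ for $j>i$.

Fix $j>i$ and put $q=v_j-h_j=(a_j-b_j)/\tau_j$, so that $\|q\|\le4$. Inequality (2.2) holds on $S$. Applying it at $P_Sy$ for $y\in\{b_i,c_i\}$ gives
$$\langle q,y-o_i\rangle\le\tfrac12\tau_j+4\tau_{i+1}+20\tau_{i+1}\le25\tau_{i+1}.$$
The two vectors $y-o_i$ are $\pm\tau_ih_i/2$, and $v_j\perp h_i$ by Lemma 2.1(i). Therefore $|\langle h_j,h_i\rangle|\le50\varepsilon^5$. Since $\|h_i\|>\varepsilon^2$, the unit vectors $f_i=h_i/\|h_i\|$ satisfy
$$|\langle f_i,f_j\rangle|\le50\varepsilon\quad(i\ne j).$$

Let $M^*$ be the $m$-dimensional subspace parallel to the affine hull of $S\cap E^\perp$. By Lemma 2.1(iii), $P_Sb_i$ and $P_Sc_i$ lie in $S\cap E^\perp$. Hence
$$\operatorname{dist}(f_i,M^*)\le\frac{2\tau_{i+1}}{\varepsilon^2\tau_i}=2\varepsilon^3.$$
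Choose $\lambda_0,\dots,\lambda_m$ with $\sum\lambda_i^2=1$ and $f=\sum\lambda_if_i\perp M^*$. Then
$$\tfrac12\le1-50m\varepsilon\le\|f\|^2=\operatorname{dist}^2(f,M^*)\le4(m+1)\varepsilon^6,$$
which contradicts $\varepsilon\le\varepsilon_*$. □

**Lemma 2.3.** *Under (a)–(d) and (2.3), the search makes at most*
$$12(m+1)^2+92(m+1)\kappa^2\ln(1/\varepsilon)$$
*probes, and its output satisfies $\operatorname{dist}(0,W)\ge(1-6\kappa\varepsilon)d$.*

*Proof.* By Lemma 2.2, we always have $k\le m$. When a round begins, $G$ contains a ball of radius $\gamma$. If $k\ge1$, some section therefore contains an open cube of side $2\gamma/\sqrt k$. Since $\gamma/\rho\ge\varepsilon/(3\bar\kappa)\ge\varepsilon^2$ and $\sqrt k\le1/\varepsilon$,
$$t\ge\sup V\ge\Big(\frac{\gamma}{\rho\sqrt k}\Big)^k\ge\varepsilon^{3m}.$$
If $k=0$, then $t\ge\sup V=1$.

So any round is preceded by at most $3m$ reductions of $t$ and at most $m$ enlargements. There are thus at most $4m+1<1/\varepsilon$ rounds. In particular, the search ends because $G$ contains no translate of $\gamma B$.

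Every call $R(x,\eta)$ satisfies
$$\operatorname{dist}(x,S)\le\bar\kappa\varepsilon^{-7}\eta.\tag{2.4}$$
Indeed, the ratio $\operatorname{dist}(x,S)/\eta$ is at most $d/(\varepsilon^7\delta(0))$ in the initial call, $\varepsilon^{-6}+\kappa$ in Step 3, and $\kappa\varepsilon^{-5}$ in Step 4. There are at most $5m+2$ calls, and $\bar\kappa\le1/\varepsilon$. By Lemmas 1.2 and 2.1(ii), the number of probes is at most
$$(4m+1)\big(1+3m+3\ln\tfrac1\varepsilon\big)+(5m+2)\big(2+16\kappa^2\ln\tfrac1\varepsilon\big),$$
which gives the stated count.

Suppose now that the final $W$ contains a point $\bar w$ with $\|\bar w\|\le d-6\kappa\gamma$. We show that $\bar w+\gamma B$ stays in $G$ throughout the search.

- Initially this holds because $\bar w\in Q(p)$ and $\rho=\|c\|+\gamma\ge d$.
- The first cut in Step 2 preserves the ball, because $\bar w\in\Pi(g)$ gives $\langle u(g),g-\bar w\rangle\ge3\gamma$.
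- For the second cut, the error bound gives $\|g\|\ge d-3\kappa\gamma$. Hence $\|\bar w\|+\gamma\le\|g\|-2\gamma$.
- For the cut in Step 4, (2.2) and $\|\bar w-c\|\le4d$ give
$$\langle v,\bar w-c\rangle\le\tfrac\tau2+4\varepsilon^2d\le\tfrac\gamma2+4\varepsilon\bar\kappa\gamma\le\gamma.$$

This contradicts the way the search ends. Thus $\operatorname{dist}(0,W)\ge d-6\kappa\gamma\ge(1-6\kappa\varepsilon)d$. □

**Theorem 2.1.** *Assume (a)–(c). Let $\{x_n\},\{y_n\},\{z_n\}$ be generated by Algorithm 2.2 with arbitrary $\alpha_n\ge0$ and $\beta_n>0$. Put $x^*=P_Sx_0$ and $d=\|x_0-x^*\|$.*

(i) *The sequence $\{x_n\}$ converges strongly to $x^*$.*

(ii) *If (d) holds, there is $n_0$ such that*
$$\|x_n-x^*\|\le d\,\exp\Big(-\frac{n-n_0}{800(m+1)\kappa^2}\Big),\quad\forall n\ge1.\tag{2.5}$$
*If moreover $\sigma\ge5d$, one can take $n_0=K_0(m+1)^3\kappa^4$ with an absolute constant $K_0$.*

(iii) *If $\{\alpha_n\}$ and $\{\beta_n\}$ are bounded, then $\{y_n\}$ and $\{z_n\}$ also converge strongly to $x^*$. Under (d), they satisfy (2.5) up to a constant factor.*

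*Proof.* For $w\in S$, the projection inequality for $z_n$ and $\langle Fz_n,z_n-w\rangle\ge0$ give $w\in C_n$. We have $Q_1=H$. If $S\subseteq Q_i$ for all $i\le n$, then $S\subseteq D_n$ by Lemma 2.1(i). Hence $x_{n+1}$ exists, and the projection inequality gives $S\subseteq Q_{n+1}$. So the algorithm is well defined. By (2.1), $\|x_n\|$ is nondecreasing and
$$\|x_n-x^*\|^2\le d^2-\|x_n\|^2.\tag{2.6}$$
Let the $j$th search return $W_j$ at iteration $\nu_j$, and put $\nu_0=0$. Then $x_n\in W_j\cap Q_{\nu_j}$ for all $n>\nu_j$ and $j\ge1$.

(i) For $n>\nu_j$, (2.1) gives $\|x_n-x_{\nu_j}\|^2\le\|x_n\|^2-\|x_{\nu_j}\|^2$. Hence $\{x_n\}$ is a Cauchy sequence. Its limit $\bar x$ lies in $W_{j+1}\subseteq\Pi(x_{\nu_j})$, so
$$\delta(x_{\nu_j})\le\|x_{\nu_j}-\bar x\|\to0.$$
By continuity, $\bar x\in S$. Since $\|\bar x\|\le d$, we conclude that $\bar x=x^*$.

(ii) By (i), there is a least $j_0\ge1$ such that every search with $j\ge j_0$ satisfies (2.3). Given $\theta\in(0,1)$, let $J\ge j_0$ be the least index with $\varepsilon_J\le\theta^2\varepsilon_*$. Lemma 2.3 and (2.6) give
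$$\|x_n-x^*\|^2\le12\kappa\varepsilon_Jd^2\le\theta^2d^2,\quad\forall n>\nu_J.$$

Put $\ell_j=\ln(1/\varepsilon_j)=2^j\ln2$. Minimality of $J$ and $\varepsilon_{j_0}\le\varepsilon_*$ imply $\ell_J\le4\ln(1/\theta)+2\ell_{j_0}$. Moreover,
$$\sum_{j\le J}\ell_j\le2\ell_J,\qquad(m+1)J\le(m+1)^2+\tfrac14J^2\le(m+1)^2+\ell_J.$$
Summing the counts in Lemma 2.3, we get
$$\nu_J\le\nu_{j_0-1}+12(m+1)^3+196(m+1)\kappa^2\ell_J\le n_0+800(m+1)\kappa^2\ln(1/\theta),$$
where
$$n_0=\nu_{j_0-1}+12(m+1)^3+400(m+1)\kappa^2\ell_{j_0}.$$
Since $\theta$ is arbitrary, (2.5) follows for $n>n_0$. For $n\le n_0$ it follows from (2.6).

Now let $\sigma\ge5d$. Then $\bar\kappa=\kappa$, and the error bound holds at every probe of every search. So $j_0$ is the first index with $\varepsilon_{j_0}\le\varepsilon_*$, and $\ell_{j_0}\le2\ln(1/\varepsilon_*)$.

A search with $j<j_0$ has at most $1/\varepsilon_j$ rounds, and in it $k\le1/\varepsilon_j<1/\varepsilon_*$. The proof of (2.4) did not use $\varepsilon\le\varepsilon_*$. Hence, by Lemmas 1.2 and 2.1(ii), the initialization and each round take $O(\kappa^2/\varepsilon_*)$ probes, with an absolute constant. Since $\sum_{j<j_0}1/\varepsilon_j\le2/\varepsilon_*$, we obtain
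$$\nu_{j_0-1}=O(\kappa^2\varepsilon_*^{-2})=O((m+1)^2\kappa^4).$$
This gives the bound on $n_0$.

(iii) Since $x^*=P_C(x^*-\beta_nFx^*)$, we have
$$\|y_n-x^*\|\le(1+\alpha_n)\|x_n-x^*\|+\alpha_n\|x_{n-1}-x^*\|,\qquad\|z_n-x^*\|\le\|x_n-x^*\|+\beta_nL\|y_n-x^*\|.$$
The claim follows from (i) and (ii). □

## 3. Examples and a lower bound

We first give two classes of problems that satisfy (d).

**Example 3.1.** Let $C\subseteq\mathbb R^N$ be a polyhedron, and let $F$ be affine and pseudo-monotone on $C$, with $S\neq\emptyset$. The map $x\mapsto x-P_C(x-\frac1{2L}Fx)$ is piecewise affine, so Robinson's theorem [14] gives the local error bound. The exponent in (2.5) depends only on $m$ and $\kappa$.

**Example 3.2.** Let $Fx=Ax-f$, where $A$ is a bounded monotone linear operator on $H$ with closed range and finite-dimensional kernel. Put $Z=\{x:Ax=f\}$. Let $C$ be any closed convex set containing a closed ball of radius $r>0$ about some $\hat x\in Z$.

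For $x$ in a bounded set, put $z=P_C(x-\frac1{2L}Fx)$. The vector $\zeta=2L(x-z)-Fx$ is normal to $C$ at $z$, and $\|Fz+\zeta\|\le6L\delta(x)$. By monotonicity,
$$r\|\zeta\|\le\langle\zeta,z-\hat x\rangle\le\langle Fz+\zeta,z-\hat x\rangle.$$
Hence $\|Fz\|=O(\delta(x))$. As $A$ has closed range, $s:=\|z-P_Zz\|=O(\delta(x))$. The point $(rP_Zz+s\hat x)/(r+s)$ lies in $C\cap Z$ and is within $O(s)$ of $z$.

Thus $S=C\cap Z$, and (d) holds with $m\le\dim\ker A$. Here $H$ may be infinite-dimensional and $S$ may have a curved boundary.

We now show that the dependence on $m$ is unavoidable. The proof adapts the resisting oracle of Nemirovsky and Yudin [12], with local smoothing in the spirit of [7].

**Theorem 3.1.** *Let $m\ge2$, $N\ge1$ and $C=H=\mathbb R^m$. Consider any deterministic method that, given $x_0$, evaluates $F$ at no more than $N$ points and outputs $\hat x$. There exist a point $x_0$ and a $1$-Lipschitz gradient $F$ of a convex function with the following properties. The set $S$ is $m$-dimensional and contains no line, $\operatorname{dist}(\cdot,S)\le12\,\delta$ on all of $H$, and*
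$$\|\hat x-P_Sx_0\|\ge2^{-19}\,m^{-2}\,2^{-26N/m}\,\|x_0-P_Sx_0\|>0.$$

*Proof.* Put $k=m-1$, $J=\lceil N/k\rceil$, $r_l=16^{-l}$ and $\eta=r_J/(16k)$. We may assume that exactly $Jk$ evaluations are made.

*A family of convex functions on $\mathbb R^k$.* For $0\le l<J$, let $e_{l,1},\dots,e_{l,k}$ be the standard basis in some order and with some signs. Put
$$c_0=0,\qquad c_{l+1}=c_l-r_l\sum_ie_{l,i},\qquad c^*=c_J\pm(r_J,0,\dots,0).$$
Define
$$\psi_l(w)=\max\Big\{2\|w-c_l\|_\infty-3r_l,\ \max_i\Big(\langle e_{l,i},w-c_l\rangle-\frac{ir_l}{8k}\Big)\Big\},$$
$$g_J(w)=\|w-c^*\|_\infty-r_J,\qquad g_l=\max\Big\{\psi_l,\ \frac{g_{l+1}}{32}-\frac{r_l}2\Big\}.$$

By downward induction, $g_l$ is convex and $2$-Lipschitz for $\|\cdot\|_\infty$, with $g_l\ge-r_l$ and $g_l(c_l)\le0$. In particular,
$$g_{l+1}(w)\le2\|w-c_l\|_\infty+2r_l\le\psi_l(w)+5r_l.$$
It follows that
$$g_l(w)=\psi_l(w)\quad\text{whenever }\psi_l(w)\ge-r_l/4.\tag{3.1}$$
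Thus $g_0(w)=2\|w\|_\infty-3$ for $\|w\|_\infty\ge3$, for every member of the family.

Since $\psi_l(c_{l+1})=-r_l$ and $\|c^*-c_{l+1}\|_\infty\le r_l/15$, we have $\psi_l(c^*)\le-13r_l/15$. So the second entry in the definition of $g_l$ is the larger one at $c^*$. Consequently,
$$g_0(w)-g_0(c^*)\ge32^{-J}\|w-c^*\|_\infty.\tag{3.2}$$

*The mapping.* On $\mathbb R\times\mathbb R^k$ put
$$h=\eta(g_0+1)\ge0,\qquad\varphi(\xi,w)=\max\{0,\,-2\xi,\,h(w)-\xi\},\qquad F=I-\operatorname{prox}_{\varphi^2/2}.$$
Then $F$ is the $1$-Lipschitz gradient of the Moreau envelope of $\varphi^2/2$. Its zero set is $S=\{\xi\ge h(w)\}$, which is $m$-dimensional and contains no line. Also $\varphi\ge\operatorname{dist}(\cdot,S)$.

With $p=x-Fx$ we have $Fx\in\partial(\varphi^2/2)(p)=\varphi(p)\partial\varphi(p)$. Therefore
$$\tfrac12\operatorname{dist}^2(p,S)\le\tfrac12\varphi(p)^2\le\|Fx\|\operatorname{dist}(p,S).$$
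Hence $\operatorname{dist}(x,S)\le3\|Fx\|=12\,\delta(x)$.

*Locality.* Suppose that two members $g_0,g_0'$ of the family agree on $\{w':\|w'-w\|_\infty\le\eta\}$. We claim that the corresponding mappings agree at $x=(\xi,w)$ for every $\xi$. It suffices to show that $\varphi=\varphi'$ near $p=x-Fx=(\zeta,y)$, because a local minimizer of the proximal problem is global.

If $\|y\|_\infty>3$, then $g_0=g_0'$ near $y$. Otherwise $h(y),h'(y)\le7\eta$. If $\zeta<-7\eta$, both $\varphi$ and $\varphi'$ are given by their second entry near $p$. In the remaining case $\varphi(p)\le14\eta$. As $\varphi$ is $2\eta$-Lipschitz in $w$, we get $\|w-y\|\le28\eta^2<\eta$, so again $g_0=g_0'$ near $y$. This proves the claim.

*The adversary.* Let $(\xi,w)$ be evaluation point number $lk+i$, where $1\le i\le k$. Among the signed basis vectors whose coordinates are still unused at level $l$, choose $e_{l,i}$ to maximize $\langle e_{l,i},w-c_l\rangle$. This maximum is nonnegative.

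On the cube of radius $\eta$ about $w$, the affine terms of $\psi_l$ with larger index do not exceed term $i$, because $2\eta\le r_l/(8k)$. On the same cube, $\psi_l\ge-\eta-r_l/8\ge-r_l/4$. By (3.1), the values of $g_0$ on this cube do not depend on later choices. By locality, neither does $F(\xi,w)$. Hence all answers, and the output $\hat x$, are the same for both signs in $c^*$.

*The nearest solution.* Take $x_0=(-D,0)$ with $D=2k\,32^J/\eta$, which depends only on $m$ and $N$. Since $\|c^*\|_1\le2k$, (3.2) shows that $(D+h(w))^2+\|w\|^2$ is minimized at $c^*$. Thus $P_Sx_0=(h(c^*),c^*)$ and $D\le\|x_0-P_Sx_0\|\le2D$.

The two possible points $c^*$ are $2r_J$ apart. For one of the two signs, the relative error of $\hat x$ is therefore at least
$$\frac{r_J}{2D}=\frac{2^{-13J}}{64k^2}.$$
Since $J\le1+2N/m$, the theorem follows. □

Fix $\kappa\ge12$, and consider problems satisfying (a)–(d) with a global error bound and a given $m\ge2$. By Theorems 2.1 and 3.1, the deterministic worst-case number of evaluations needed for $\|\hat x-x^*\|\le\theta\|x_0-x^*\|$ is of exact order $m\ln(1/\theta)$ as $\theta\to0$. Taking $m=N\ge2$ in Theorem 3.1 shows that no linear bound can hold uniformly in $m$. We do not claim that the dependence on $\kappa$ or the bound on $n_0$ is optimal.

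## References

[1] H.H. Bauschke, J. Chen and X. Wang, *A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition*, arXiv:1211.1639.

[2] H.H. Bauschke and P.L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res., 2001, 26, 248–264.

[3] R.W. Cottle and J.C. Yao, *Pseudo-monotone complementarity problems in Hilbert space*, J. Optim. Theory Appl., 1992, 75, 281–295.

[4] R. Díaz Millán, *A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence*, arXiv:2606.17640.

[5] J. Edmonds, L. Lovász and W.R. Pulleyblank, *Brick decompositions and the matching rank of graphs*, Combinatorica, 1982, 2, 247–274.

[6] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., 1960, 10, 1257–1261.

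[7] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, 2015, 31, 1–14.

[8] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thesis, Université de Paris, 1968.

[9] L. Liu and X. Qin, *On the strong convergence of a projection-based algorithm in Hilbert spaces*, J. Appl. Anal. Comput., 2020, 10, 104–117.

[10] R.T. Marcavillaca and F. Roldán, *Inexact warped resolvent iterations*, arXiv:2606.15426.

[11] N. Nadezhkina and W. Takahashi, *Strong convergence theorem by a hybrid method for nonexpansive mappings and Lipschitz-continuous monotone mappings*, SIAM J. Optim., 2006, 16, 1230–1241.

[12] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] C.H.J. Pang, *First order constrained optimization algorithms with feasibility updates*, arXiv:1506.08247.

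[14] S.M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud., 1981, 14, 206–214.

[15] S. Samadi and F. Yousefian, *Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities*, SIAM J. Optim., 2025, 35.

[16] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[17] M.V. Solodov and P. Tseng, *Modified projection-type methods for monotone variational inequalities*, SIAM J. Control Optim., 1996, 34, 1814–1830.

[18] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., 2008, 341, 276–286.

[19] P. Tseng, *On linear convergence of iterative methods for the variational inequality problem*, J. Comput. Appl. Math., 1995, 60, 237–252.

[20] M. Wang, H. Liu and J. Yang, *A reconsideration of quasimonotone variational inequality problems*, arXiv:2506.09389.
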